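\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\V}{\mathcal V}
\newcommand{\Lat}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\Pd}{\mathtt P}
\newcommand{\Qd}{\mathtt Q}
\newcommand{\vpa}{\mathtt{vpa}}
\newcommand{\lpa}{\mathtt{lpa}}
\newcommand{\ch}{\mathtt{ch}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Dimension-Free Solution to Learning\\ Quantum Network Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

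\begin{abstract}
Methods for assessing causal compatibility take the observed distribution as given, although a distribution over $n$ variables has exponentially many entries and must be estimated from data. When the latent variables are quantum systems, there is no useful bound on their dimension, and so no evident reason why such an estimate should be feasible. This paper considers causal structures of bounded degree whose latent variables are either classical or bipartite quantum states of \emph{arbitrary} dimension. We prove that every distribution they generate is within distance $\varepsilon$ of a \emph{signed} possible worlds model in which each latent variable takes only $(n/\varepsilon)^{o(1)}$ values. We deduce that the number of samples necessary and sufficient to learn the distribution, with no knowledge of the structure, states or measurements, is
\[
\frac{n}{\varepsilon^{2}}\left(\frac n\varepsilon\right)^{\Theta(1/\log\log(n/\varepsilon))}.
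\]
For multipartite quantum sources we prove a polynomial bound, provided that no two visible variables share two sources. In contrast, the distributions allowed by the independence constraints of such a structure can require exponentially many samples.
\end{abstract}

\section{Introduction}

A causal hypothesis makes a statement about a probability distribution, but an experiment only returns a list of outcomes. For three coins the difference is minor. For three hundred coins, any experiment sees a negligible fraction of the possible outcomes, and the distribution remains out of reach unless the process behind it is simple in some respect. One natural kind of simplicity is that every event has few direct causes. It is not obvious that this helps when the causes are hidden and arbitrarily complicated.

Causal hypotheses are usually encoded by a \emph{causal structure}, a directed acyclic graph with visible and latent vertices~\cite{Pearl,Evans}. For classical latent variables, the basic fact that makes these objects manageable is that the latent variables can be taken to be finite. Rosset, Gisin and Wolfe~\cite{RGW} proved this for networks. Fraser~\cite{Fraser} proved it for all causal structures, and showed that every compatible distribution is approximated by a finite diagram of equally likely \emph{possible worlds}, at an explicit rate. His bound on the size of the diagram is in general exponential in the size of a district, that is, a set of variables connected through latent common causes. He left open whether the framework has a quantum generalization.

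For physicists, the latent variables of interest are entangled systems~\cite{Fritz,HLP}, and here the obvious generalization fails. Already in the Bell structure, with fixed visible cardinalities, reaching accuracy $\delta$ can require dimension $2^{\Omega(\delta^{-1/8})}$~\cite{Coladangelo}. If the visible cardinalities grow, no computable bound on the dimension exists~\cite{MIP}. Quantum compatibility is therefore studied through hierarchies of relaxations~\cite{QInflation,LGG}, which presuppose knowledge of the distribution.

Finite-sample guarantees are known under assumptions which bound the number of parameters from the outset. Without latent variables, a structure of bounded in-degree can be learned from $\tilde O(n/\varepsilon^2)$ samples~\cite{CDKS}. Polynomial bounds hold for classical latent variables when the districts have bounded size~\cite{ABDK}, and for shallow circuits on qubits~\cite{Huang}. None of these results covers a connected network of uncharacterized quantum devices. We are not aware of any earlier subexponential bound for such networks on general graphs of bounded degree.

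The purpose of this paper is to extend possible worlds to that setting, by allowing the responses of the visible variables to be negative. The resulting \emph{signed worlds framework} gives three results, for bounded degree and bounded visible cardinality.
\begin{enumerate}
\item With bipartite quantum sources and any classical ones, $(n/\varepsilon)^{O(1/\log\log(n/\varepsilon))}$ values per latent variable reproduce the entire joint distribution within $\varepsilon$, whatever the dimensions (Theorem~\ref{thm:pair}). With multipartite quantum sources, polynomially many values suffice if no two visible variables share two sources (Theorem~\ref{thm:thin}).
\item In the first case the sample complexity is almost linear in $n$, and we determine it up to the constant in the vanishing exponent (Theorem~\ref{thm:main}). The same samples estimate the distance to every causal hypothesis at once (Corollary~\ref{cor:test}).
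\item These conclusions use quantum theory, and do not follow from the independence constraints of the structure. Those constraints alone can leave the sample complexity exponential (Proposition~\ref{prop:comb}).
\end{enumerate}

Several ingredients are borrowed. Writing quantum correlations as inner products goes back to Tsirelson~\cite{Tsirelson}, and the network form used here is related to the proof of the quantum Finner inequality~\cite{RenouFinner}. Negative probabilities have been used for Bell scenarios~\cite{AlSafi} and for Bayesian networks~\cite{Becsi}. Our reduction of a single latent variable combines Carath\'eodory's theorem, as in~\cite{RGW,Fraser}, with spectral decay, as in the kernel quadrature of Hayakawa, Oberhauser and Lyons~\cite{HOL}. The principal obstacle is that a reduced model is no longer physical, so the errors made at different sources could amplify one another. We control them by a cluster expansion with two length scales; cluster expansions were used for tensor network approximations of thermal states in~\cite{Molnar}.

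The results concern samples and description size. The estimator is not computationally efficient, and the constants grow quickly with the degree. Multipartite quantum sources with arbitrary overlaps are not covered.

The remainder is arranged as follows. Section~\ref{sec:review} fixes the definitions and lists the cited tools. Section~\ref{sec:signed} introduces signed worlds, and Section~\ref{sec:description} shows that few of them are needed. Section~\ref{sec:stat} derives the sample complexity, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:thin} contains the proof for multipartite sources.

\section{A Review of Quantum Causal Modeling}\label{sec:review}

Throughout, integers $D\ge3$ and $d\ge2$ are fixed, and implied constants depend on them alone. We take $n\ge2$ and $0<\varepsilon\le1/2$, write $\log$ for the binary logarithm, and set
\[
t=\log(n/\varepsilon),\qquad\text{so that}\qquad 2^{t/\log t}=(n/\varepsilon)^{1/\log\log(n/\varepsilon)}.
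\]

\subsection{Causal Structures}

\begin{definition}
A \term{causal structure} $\G$ is a directed acyclic graph on $n$ visible vertices $\V$ and some latent vertices $\Lat$. Each latent vertex has no parents, has at least one child, and is labelled classical or quantum.\footnote{For classical variables, the absence of parents costs no generality~\cite{Evans}. For quantum variables it is an assumption, the usual one for networks.} We write $\vpa$, $\lpa$ and $\ch$ for visible parents, latent parents and children, and apply these to sets by taking unions. The structure
\begin{itemize}
\item has \term{degree at most $D$} if each visible vertex has at most $D$ parents and each latent vertex has at most $D$ children;
\item is \term{pairwise} if each quantum latent vertex has exactly two children;
\item is \term{thin} if no two visible vertices have two latent parents in common.\footnote{This is the ``no double common source'' condition of~\cite{RenouBeigi}.}
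\end{itemize}
\end{definition}

All structures below have degree at most $D$, so $|\Lat|\le Dn$. Edges between visible vertices are allowed, and there is no restriction on the size of districts or the length of directed paths.

\subsection{Quantum Models and Sample Complexity}

Each visible variable takes $d$ values, and $x=(x_v)_{v\in\V}$ denotes a joint valuation. For a real function $F$ of $x$, let $\|F\|_1=\sum_x|F(x)|$. As in~\cite{Fraser}, distance is measured by $\Delta(F,F')=\|F-F'\|_1$.

\begin{definition}[Quantum Causal Model]
A \term{quantum model} for $\G$ assigns an independent finite random variable $\lambda_\ell$ to each classical latent vertex. To each quantum latent vertex it assigns a pure state $\psi_\ell$ on a finite-dimensional space $\bigotimes_{v\in\ch(\ell)}\mathcal H_{\ell v}$, whose factors are called \term{legs}. Each visible vertex $v$ measures its legs with a POVM chosen according to its visible and classical latent parents. Writing $E_v^x$ for the element with outcome $x_v$ when the visible parents equal $x_{\vpa(v)}$, the model generates
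\begin{equation}\label{eq:born}
\Pd(x)=\E\,\langle\psi|\bigotimes_{v\in\V}E_v^x|\psi\rangle,\qquad \psi=\bigotimes_\ell\psi_\ell .
\end{equation}
Let $\mathcal Q_n^{\rm pair}$ be the closure of the set of all such distributions over all pairwise structures, and define $\mathcal Q_n^{\rm thin}$ likewise.
\end{definition}

Mixed states are included, since a purifying system can be given to one child, and the closure includes limits of growing dimension. By compressing the measurements, we assume that the reduced state $\sigma_{\ell v}$ of each leg has full rank. For any $U\subseteq\V$ and any fixed $x_U$, summing in reverse topological order gives
\begin{equation}\label{eq:povm}
\sum_{x_{\V\setminus U}}\ \bigotimes_{v\notin U}E_v^x=\mathbf 1 .
\end{equation}
The summands are positive, so any combination of them with coefficients in $[-1,1]$ has operator norm at most one.

\begin{definition}[Sample Complexity]
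For a set $\mathcal C$ of distributions, $N(\mathcal C,\varepsilon)$ is the least number of independent samples from which some estimator $\hat\Pd$ achieves $\E\,\Delta(\Pd,\hat\Pd)\le\varepsilon$ for every $\Pd\in\mathcal C$.
\end{definition}

\subsection{Standard Tools}

We use the following results, as well as the inequalities of H\"older and Pinsker.
\begin{description}
\item[Carath\'eodory.] Given $j$ real functions on a finite probability space, some distribution on at most $j+1$ points of its support gives them the same expectations.
\item[Finner~\cite{Finner}.] If the $g_v$ are functions of independent variables, and each variable is an argument of at most $D$ of them, then $\E\prod_v|g_v|\le\prod_v\|g_v\|_{L^D}$.
\item[Bonami~{\cite[Ch.~9]{ODonnell}}.] A polynomial $g$ of degree at most $D$ in independent uniform signs satisfies $\|g\|_{L^q}\le(q-1)^{D/2}\|g\|_{L^2}$ for $q\ge2$.
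\item[Horn~\cite{Horn}.] Singular values $s_1\ge s_2\ge\cdots$ satisfy $\prod_{i\le r}s_i(AB)\le\prod_{i\le r}s_i(A)s_i(B)$.
\item[Warren~\cite{Warren,GJ}.] A list of $N\ge j$ real polynomials of degree at most $n$ in $j$ variables takes at most $(8enN/j)^j$ sign vectors in $\{-,0,+\}^N$.
\item[Vapnik--Chervonenkis~{\cite[Ch.~3]{DL}}.] If a family $\mathcal A$ of sets has at most $G$ traces on any $N$ points, then the empirical distribution $\Pd_N$ of $N$ samples satisfies $\E\sup_{A\in\mathcal A}|\Pd_N(A)-\Pd(A)|\le2\sqrt{\ln(2G)/N}$.
\end{description}

\section{The Signed Worlds Framework}\label{sec:signed}

Consider first a single source. For a state $\sigma$ of full rank, let $\mathsf H(\sigma)$ be the real space of Hermitian operators with inner product $\langle A,B\rangle_\sigma=\tr(\sigma^{1/2}A\sigma^{1/2}B)$ and norm $|A|_\sigma=\|\sigma^{1/4}A\sigma^{1/4}\|_\HS$. Then $\mathsf H(\sigma\otimes\sigma')=\mathsf H(\sigma)\otimes\mathsf H(\sigma')$. Since $\sigma^{1/4}$ has Schatten $4$-norm one, H\"older's inequality gives
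\begin{equation}\label{eq:holder}
\|\sigma^{1/2}A\sigma^{1/2}\|_{\tr}\le|A|_\sigma\le\|A\|_\op .
\end{equation}
Let $\psi=\sum_i\sqrt{p_i}\,|ii\rangle$ be a bipartite state in Schmidt form, and let $\sigma=\mathrm{diag}(p)$. Then
\[
\langle\psi|A\otimes B|\psi\rangle=\sum_{i,j}\sqrt{p_ip_j}\,A_{ij}B_{ij}=\langle A,B^T\rangle_\sigma .
\]
Transposition is an isometry of $\mathsf H(\sigma)$. Choose an orthonormal basis for one leg and its transpose for the other. In the resulting coordinates,
\begin{equation}\label{eq:inner}
\langle\psi|A\otimes B|\psi\rangle=\sum_aA[a]\,B[a]=\E\Big[\sum_aA[a]\lambda(a)\cdot\sum_aB[a]\lambda(a)\Big],
\end{equation}
where $\lambda$ is a vector of independent uniform signs. The last expression has the form of a classical common cause model in which each $\lambda$ is a possible world. The responses can be negative, but their moments are bounded independently of the dimension.

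\begin{definition}[Signed Model]
A \term{signed model} for $\G$ assigns an independent finite random variable $\lambda_\ell$ to \emph{every} latent vertex. To each visible vertex it assigns real functions $f_v^x(\lambda_{\lpa(v)})$, which depend on $x$ only through $x_v$ and $x_{\vpa(v)}$. It generates
\[
F(x)=\E\prod_{v\in\V}f_v^x .
\]
It has \term{order $K$} if every $\lambda_\ell$ is supported on at most $K$ values.
\end{definition}

A possible worlds diagram of~\cite{Fraser}, together with its latent distributions, is the special case in which $f_v^x$ indicates that $v$ responds with $x_v$. Two weak forms of positivity are all that we will need.

\begin{definition}[Tameness]
Let $\Lambda=(2D-1)^{D/2}$. A signed model is \term{tame} if:
\begin{enumerate}
\item (Moments) $\|f_v^x\|_{L^{2D}}\le\Lambda$ for all $v$ and $x$.
\item (Stability) Let $U\subseteq\V$, and let $Y^x$ be functions of $\lambda_{\lpa(U)}$ which depend on $x$ only through $x_{U\cup\vpa(U)}$. Then
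\[
\sum_x\Big|\E\Big[Y^x\prod_{v\notin U}f_v^x\Big]\Big|\le d^{(D+1)|U|}\max_x\|Y^x\|_{L^2}.
\]
\end{enumerate}
\end{definition}

Stability says that the part of the model outside $U$, however large, does not amplify a disturbance inside $U$.

\begin{lemma}\label{lem:tame}
The distribution of a quantum model for a pairwise structure $\G$ is generated exactly by a tame signed model for $\G$.
\end{lemma}

\begin{proof}
Keep the classical latent variables, and give each quantum one a sign vector $\lambda_\ell$ as in Equation~\ref{eq:inner}. For a Hermitian operator $X$ on legs belonging to distinct sources, with coordinates $X[a]$ in the product basis, define
\[
\Phi(X)=\sum_aX[a]\prod_\ell\lambda_\ell(a_\ell).
\]
The monomials are orthonormal, so Equation~\ref{eq:holder} gives $\|\Phi(X)\|_{L^2}\le\|X\|_\op$. Set $f_v^x=\Phi(E_v^x)$. Bonami's inequality, for each valuation of the classical latent variables, gives the moment condition.

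Fix $U\subseteq\V$, and let $\psi'$ be the product of the sources with both children outside $U$. Averaging $\prod_{v\notin U}f_v^x$ over the signs of these sources gives $\Phi(M^x)$, where
\[
M^x=\langle\psi'|\bigotimes_{v\notin U}E_v^x|\psi'\rangle
\]
acts on the outer legs of the sources with exactly one child in $U$. If every $E_v^x$ is a product over its legs, this is Equation~\ref{eq:inner}, and the general case follows by multilinearity. Taking $U=\emptyset$ recovers Equation~\ref{eq:born}.

For stability, fix one of the at most $d^{(D+1)|U|}$ values $y$ of $x_{U\cup\vpa(U)}$. For suitable signs $c(x)$, the terms extending $y$ sum to $\E[Y^y\Phi(M)]$, where $M=\sum_{x\text{ extends }y}c(x)M^x$. By Equation~\ref{eq:povm}, $\|M\|_\op\le1$ for each valuation of the classical latent variables. Hence $\|\Phi(M)\|_{L^2}\le1$, and Cauchy--Schwarz bounds these terms by $\|Y^y\|_{L^2}$.
\end{proof}

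\section{An Almost Linear Description}\label{sec:description}

The number of worlds in Lemma~\ref{lem:tame} still depends on the dimension. This section shows that nearly all of them can be discarded.

\begin{theorem}\label{thm:pair}
Every $\Pd\in\mathcal Q_n^{\rm pair}$ is within distance $\varepsilon$ of a function generated by a signed model of order $2^{O(t/\log t)}$, on a structure of degree at most $D$.
\end{theorem}

Such a model is specified by $n\,2^{O(t/\log t)}$ real numbers. The proof starts from a tame model, keeps its structure and responses, and changes only the latent distributions.

\subsection{Pruning the Worlds}

Call two latent vertices adjacent if they have a common child. In this graph, let $L_h(\xi)$ and $B_h(\xi)$ be the sets of vertices at distance exactly $h$ and at most $h$ from $\xi$. Note that $|B_h(\xi)|\le D^{2h}$. Let $U_h(\xi)=\ch(B_{h-1}(\xi))$; all latent parents of this set lie in $B_h(\xi)$.

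Colour the latent vertices greedily with $\chi=D^8$ colours, so that distinct vertices within distance $4$ have different colours. Order them by increasing colour, breaking ties arbitrarily. Fix integers $k\ge2$ and $r\ge1$, to be chosen later, and put
\[
m=D\max_\xi|B_k(\xi)|\le D^{2k+1}.
\]
A \term{reweighting} of $\xi$ is a function $w_\xi(\lambda_\xi)\ge0$ with $\E w_\xi=1$. For $J\subseteq\Lat$, let $\E_J$ be expectation under the product distribution with density $\prod_{\ell\in J}w_\ell$.

\begin{lemma}\label{lem:prune}
A tame model admits reweightings $w_\xi$, each supported on at most $r\,2^{O(m)}$ values, with the following properties.
\begin{enumerate}
\item[(a)] For all $J\subseteq\Lat$, $W\subseteq\V$ and $x$, we have $\big(\E_J\prod_{v\in W}(f_v^x)^2\big)^{1/2}\le\Lambda^{|W|}$.
\item[(b)] Let $\xi\in\Lat$ and $h\in\{2,k\}$, and suppose that every member of $J\cap B_h(\xi)$ is earlier than $\xi$. Then for all $x$, the function
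\[
Z_\xi=\E_J\Big[(w_\xi-1)\prod_{v\in U_h(\xi)}f_v^x\ \Big|\ \lambda_{L_h(\xi)}\Big]
\]
satisfies $(\E_JZ_\xi^2)^{1/2}\le2\Lambda^{|U_h(\xi)|}\,r^{-(h-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Construct the reweightings in order, maintaining the condition
\begin{equation}\label{eq:moment}
\E_J|f_v^x|^{2D}\le\Lambda^{2D}
\end{equation}
for every set $J$ of vertices already treated. By Finner's inequality applied to the functions $(f_v^x)^2$, this implies (a) for such $J$.

Let $\xi$ be the next vertex. Fix $h\in\{2,k\}$, a valuation $x$, and a set $J$ of earlier vertices. All norms are taken with respect to $\E_J$. Put $U_0(\xi)=\emptyset$ and $V_j=U_j(\xi)\setminus U_{j-1}(\xi)$. The latent parents of $V_j$ lie in $L_{j-1}(\xi)\cup L_j(\xi)$. Hence $\prod_{v\in V_j}f_v^x$ is the kernel of an operator
\[
T_j:L^2(\lambda_{L_j(\xi)})\to L^2(\lambda_{L_{j-1}(\xi)}),\qquad\|T_j\|_\HS\le\Lambda^{|V_j|},
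\]
where an empty layer gives a one-dimensional space. The product $T=T_1\cdots T_h$ has kernel
\[
T(\lambda_\xi,\lambda_{L_h(\xi)})=\E_J\Big[\prod_{v\in U_h(\xi)}f_v^x\ \Big|\ \lambda_\xi,\lambda_{L_h(\xi)}\Big].
\]

By the inequality of arithmetic and geometric means, the geometric mean of the first $r$ singular values of $T_j$ is at most $\|T_j\|_\HS\,r^{-1/2}$. Horn's inequality therefore gives
\[
s_r(T_2\cdots T_h)\le\Lambda^{|V_2|+\dots+|V_h|}\,r^{-(h-1)/2}.
\]
So there is an orthogonal projection $\Pi$ on $L^2(\lambda_{L_h(\xi)})$, of rank at most $r-1$, for which $\|T_2\cdots T_h(1-\Pi)\|_\op$ obeys the same bound. Define $e(\lambda_\xi)=\|(1-\Pi)T(\lambda_\xi,\cdot)\|_{L^2}$. Then
\begin{equation}\label{eq:tail}
\E e\le\|T(1-\Pi)\|_\HS\le\Lambda^{|U_h(\xi)|}\,r^{-(h-1)/2}.
\end{equation}

For all $h$, $x$ and $J$, we ask that $w_\xi$ preserve the expectations of the following functions of $\lambda_\xi$:
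\begin{itemize}
\item the at most $r-1$ coordinates of $\Pi\,T(\lambda_\xi,\cdot)$;
\item the function $e(\lambda_\xi)$;
\item the functions $\E_J[\,|f_v^x|^{2D}\mid\lambda_\xi]$ for $v\in\ch(\xi)$.
\end{itemize}
These depend only on $J\cap B_k(\xi)$ and on at most $(D+1)m$ coordinates of $x$. There are thus $r\,2^{O(m)}$ of them, and Carath\'eodory's theorem supplies $w_\xi$.

The third requirement extends Equation~\ref{eq:moment} to sets containing $\xi$. The first gives $Z_\xi=\E[(w_\xi-1)(1-\Pi)T(\lambda_\xi,\cdot)]$. By the second, this has norm at most $\E[(w_\xi+1)e]=2\E e$, so Equation~\ref{eq:tail} proves (b).
\end{proof}

\subsection{The Accumulation of Errors}

In a probabilistic model one could reweight the latent variables one at a time and add up the errors. Here stability is only known \emph{before} any reweighting. We therefore expand the pruned model around the original:
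\begin{equation}\label{eq:expand}
\E_{\Lat}\prod_vf_v^x=\sum_{S\subseteq\Lat}F_S(x),\qquad F_S(x)=\E\Big[\prod_{\ell\in S}(w_\ell-1)\prod_vf_v^x\Big].
\end{equation}
The term $F_\emptyset$ is the original function. The \term{clusters} of $S$ are its connected components when vertices within distance $2k$ are joined. The two radii in Lemma~\ref{lem:prune} have different jobs. Radius $k$ makes each cluster small enough to be summed over its $O(n)$ positions, and radius $2$ gives decay in the size of the cluster.

\begin{lemma}\label{lem:cluster}
Let $b=D^{8\chi}$ and $\Gamma=2\Lambda d^{D+1}$. Then
\[
\|F_S\|_1\le\prod_{C\text{ cluster of }S}\omega(C),\qquad\omega(C)=r^{-(k-1)/4}\big(\Gamma^m r^{-1/(4b)}\big)^{|C|}.
\]
\end{lemma}

\begin{proof}
Call $\xi\in S$ a \emph{peak} if no later member of $S$ is within distance $4$ of it. Distinct peaks are at distance at least $5$. From a member of $S$ which is not a peak, one can step to a member of higher colour within distance $4$. Since $2k\ge4$, every member of a cluster $C$ is within distance $4\chi$ of a peak in $C$. Hence $C$ contains at least $|C|/b$ peaks.

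Select some vertices $\xi$ in each cluster $C$, with radii $h_\xi$, as follows. If $k-1\ge|C|/b$, select the last member of $C$, with radius $k$. Otherwise select all the peaks of $C$, with radius $2$. In either case,
\begin{equation}\label{eq:gain}
\sum_{\xi\in C\text{ selected}}\frac{h_\xi-1}2\ \ge\ \frac12\max\Big\{k-1,\frac{|C|}b\Big\}\ \ge\ \frac{k-1}4+\frac{|C|}{4b}.
\end{equation}
Let $S^*$ be the set of selected vertices. The balls $B_{h_\xi}(\xi)$, for $\xi\in S^*$, are pairwise disjoint, and every other member of $S$ in such a ball is earlier than its centre. The sets $U_{h_\xi}(\xi)$ are then disjoint as well.

Let $U$ be the set of children of all latent vertices within distance $k$ of $S$, so that $|U|\le m|S|$. Let $\partial=\lpa(U)\cap\lpa(\V\setminus U)$. No latent parent of $\V\setminus U$ lies in $S$ or in a selected ball. Multiplying out the factors $w_\ell-1$ for $\ell\in S\setminus S^*$ therefore gives
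\[
F_S(x)=\sum_{J\subseteq S\setminus S^*}\pm\,\E\Big[Y_J^x\prod_{v\notin U}f_v^x\Big],\qquad
Y_J^x=\E_J\Big[\prod_{\xi\in S^*}(w_\xi-1)\prod_{v\in U}f_v^x\ \Big|\ \lambda_\partial\Big].
\]
The variables in $B_{h_\xi-1}(\xi)$ occur only in $w_\xi$ and in the responses of $U_{h_\xi}(\xi)$. Integrating them out, and writing $W=U\setminus\bigcup_{\xi\in S^*}U_{h_\xi}(\xi)$, we obtain
\[
Y_J^x=\E_J\Big[\prod_{\xi\in S^*}Z_\xi\prod_{v\in W}f_v^x\ \Big|\ \lambda_\partial\Big].
\]
The $Z_\xi$ are independent of one another and of $\lambda_\partial$. The conditional Cauchy--Schwarz inequality and both parts of Lemma~\ref{lem:prune} give
\[
\|Y_J^x\|_{L^2}\le\prod_{\xi\in S^*}(\E_JZ_\xi^2)^{1/2}\cdot\Big(\E_J\prod_{v\in W}(f_v^x)^2\Big)^{1/2}\le2^{|S^*|}\Lambda^{|U|}\prod_{\xi\in S^*}r^{-(h_\xi-1)/2}.
\]
The norm on the left is the same under $\E$ and $\E_J$, because $\partial\cap J=\emptyset$. Applying stability to each of the $2^{|S\setminus S^*|}$ terms yields
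\[
\|F_S\|_1\le2^{|S|}(\Lambda d^{D+1})^{m|S|}\prod_{\xi\in S^*}r^{-(h_\xi-1)/2},
\]
and Equation~\ref{eq:gain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Halving $\varepsilon$ accounts for the closure, so assume that $\Pd$ has a quantum model. Apply Lemmas~\ref{lem:tame} and~\ref{lem:prune}.

At most $m^2$ latent vertices lie within distance $2k$ of a given one. A possible cluster of size $s$ is the vertex set of a walk of $2(s-1)$ such steps around a spanning tree, so there are at most $Dn\,m^{4s}$ of them. Choose
\[
r=\Big\lceil\max\big\{(2m^4\Gamma^m)^{4b},\ (2Dn/\varepsilon)^{4/(k-1)}\big\}\Big\rceil .
\]
Summing over all possible clusters,
\[
\sum_C\omega(C)\le Dn\,r^{-(k-1)/4}\sum_{s\ge1}2^{-s}\le\varepsilon/2 .
\]
A set is determined by its clusters. By Equation~\ref{eq:expand} and Lemma~\ref{lem:cluster}, the distance from $\Pd$ to the pruned model is at most
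\[
\prod_C(1+\omega(C))-1\le e^{\varepsilon/2}-1\le\varepsilon .
\]
Its order $K$ satisfies
\begin{equation}\label{eq:order}
\log K=O(m+t/k).
\end{equation}
Take $k=\max\{2,\lfloor\log t/(4\log D)\rfloor\}$. Then $m=O(\sqrt t)$, and so $\log K=O(t/\log t)$.
\end{proof}

Equation~\ref{eq:order} gives more when balls grow slowly. For a chain or a ring, $m=O(k)$, and order $2^{O(\sqrt t)}$ suffices.

\subsection{Multipartite Sources}

Equation~\ref{eq:inner} relies on the Schmidt decomposition, which is unavailable for three or more legs. For thin structures, one can instead compress the measurements, at a polynomial cost.

\begin{theorem}\label{thm:thin}
Every $\Pd\in\mathcal Q_n^{\rm thin}$ is within distance $\varepsilon$ of a function generated by a signed model of order $(n/\varepsilon)^{O(1)}$, on a structure of degree at most $D$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:thin}.
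\end{proof}

\section{A Sharp Statistical Solution}\label{sec:stat}

Section~\ref{sec:description} gave short descriptions of quantum correlations. We now turn these into an estimator, and show that for pairwise structures it cannot be substantially improved.

\subsection{Learning with Signed Worlds}

Let $\mathcal C(K,\alpha)$ be the set of probability distributions within distance $\alpha$ of a function generated by a signed model of order $K$, on any structure of degree at most $D$. We apply the minimum distance method of Yatracos~\cite{Yatracos,DL}.

\begin{lemma}\label{lem:learn}
$N(\mathcal C(K,\varepsilon/12),\varepsilon)=O\big(nK^D\log(nK/\varepsilon)/\varepsilon^2\big)$.
\end{lemma}

\begin{proof}
Put $\alpha=\varepsilon/12$ and $\mathcal C=\mathcal C(K,\alpha)$. Let $\mathcal A$ consist of the sets $\{x:F(x)>F'(x)\}$, where $F$ and $F'$ are generated by signed models of order $K$. If $\Pd,\Qd\in\mathcal C$ have approximants $F,F'$, and $A=\{F>F'\}$, then
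\[
\Delta(\Pd,\Qd)\le\sum_x(2\cdot\mathbf 1_A(x)-1)(F-F')(x)+2\alpha\le2(\Pd(A)-\Qd(A))+4\alpha .
\]
Let $\hat\Pd\in\mathcal C$ minimize $\sup_{A\in\mathcal A}|\hat\Pd(A)-\Pd_N(A)|$ to within $\alpha$. Then
\[
\Delta(\Pd,\hat\Pd)\le4\sup_{A\in\mathcal A}|\Pd(A)-\Pd_N(A)|+\varepsilon/2 .
\]

Absorb the probabilities of each latent variable into the response of one child. For a fixed structure, $F(x)$ becomes a polynomial of degree $n$ in at most $p=nd^{D+1}K^D$ parameters. There are at most $((D+1)n+1)^{Dn}$ graphs to consider. Apply Warren's bound to $F-F'$ for each pair of graphs. For $N\ge2p$, the family $\mathcal A$ then has at most $2^{O(p\log(nN))}$ traces on $N$ points. By the Vapnik--Chervonenkis inequality, the expected supremum is at most $\varepsilon/8$ once $N$ is a large enough constant multiple of $p\log(nK/\varepsilon)/\varepsilon^2$.
\end{proof}

The estimator never has to decide whether a distribution is quantum. It searches the semialgebraic set $\mathcal C(K,\alpha)$, and so for rational $\varepsilon$ it is computable by quantifier elimination.

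\subsection{The Tree Structure}

The factor $2^{O(t/\log t)}$ might appear to be an artifact of the proof. The following example, which needs no entanglement, shows that it is unavoidable.

\begin{lemma}\label{lem:lower}
For all sufficiently large $n$ and all $2^{-n}\le\varepsilon\le1/18$,
\[
N(\mathcal Q_n^{\rm pair}\cap\mathcal Q_n^{\rm thin},\varepsilon)\ge\frac n{\varepsilon^2}\,2^{\Omega(t/\log t)} .
\]
\end{lemma}

\begin{proof}
Place binary visible variables on a complete binary tree of depth $h$, with $M=2^h$ leaves, and place a classical latent variable on each edge. The latent variable above a vertex $u$ has two parts. One is a uniform string $z_u$, with one bit for each leaf of the subtree at $u$. The other is a sign $s_u$, uniform if $u$ is internal and equal to $1$ if $u$ is a leaf. Set $s_u=1$ at the root.

Fix $g:\{0,1\}^M\to\{\pm1\}$ and $\theta\in[0,1]$. A leaf $u$ outputs $z_u$. An internal vertex $u$, lying directly above $u'$ and $u''$, outputs $s_us_{u'}s_{u''}\zeta_u$ for a privately generated sign $\zeta_u$. At the root, $\zeta_u$ has mean $\theta g(z_{u'},z_{u''})$. Elsewhere, $\zeta_u=1$ if $z_u=(z_{u'},z_{u''})$, and $\zeta_u$ is uniform otherwise.

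Let $z$ be the string of leaf outputs and $y$ the product of the internal outputs. The signs $s_u$ cancel in $y$, and they make the internal outputs uniform subject to their product. The visible variables thus amount to $(z,y)$ together with independent fair signs. Given $z$, all the checks succeed exactly when every $z_u$ agrees with $z$, which has probability $2^{-M(h-1)}$. If a check fails, $y$ is uniform. Therefore $z$ is uniform and
\[
\E[y\mid z]=\eta\,g(z),
\]
where a suitable $\theta$ gives any $\eta\in[0,2^{-Mh}]$.

Let $h$ be maximal with $Mh\le t/4$, so that $M=\Omega(t/\log t)$. Since $t\le2n$, we have $M\le n/2$. Take $q=\lfloor n/(2M)\rfloor\ge n/(4M)$ independent trees, and make the remaining variables constant. Set $\eta=9\varepsilon/\sqrt q$. Then $\eta^2q\le1/4$, and for large $n$,
\[
\eta\le18\sqrt M\,2^{-t/2}\le2^{-t/4}\le2^{-Mh}.
\]
This gives distributions $\Pd_g$ indexed by $g=(g_1,\dots,g_q)$, that is, by $q2^M$ signs.

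Suppose that $g$ and $g'$ differ in a fraction $\rho$ of these signs. Condition on the leaves of all the trees, and let $j$ be the number of trees on which $g$ and $g'$ disagree at the observed string. Then $\E j=q\rho$. Let $\Sigma$ be the sum of $j$ uniform signs $y_i$. The conditional distance is
\[
\E\Big|\prod_{i\le j}(1+\eta y_i)-\prod_{i\le j}(1-\eta y_i)\Big|=2(1-\eta^2)^{j/2}\,\E|\sinh(\Sigma\operatorname{artanh}\eta)|\ge\sqrt3\,\eta\,\E|\Sigma|\ge\eta\sqrt j .
\]
The last step follows from H\"older's inequality, with $\E\Sigma^2=j$ and $\E\Sigma^4\le3j^2$. Since $\sqrt j\ge j/\sqrt q$,
\begin{equation}\label{eq:sep}
\Delta(\Pd_g,\Pd_{g'})\ge\eta\sqrt q\,\rho=9\varepsilon\rho .
\end{equation}

We finish with Assouad's argument~\cite{Assouad}. Changing one sign of $g$ gives relative entropy $2^{-M}\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^22^{-M}$ per sample. If $N\le2^M/(8\eta^2)$, Pinsker's inequality shows that any test between these two alternatives errs with average probability at least $1/4$. Draw $g$ uniformly, and let $\Pd_{\hat g}$ be the member of the family closest to $\hat\Pd$. On average $\hat g$ has at least a quarter of its signs wrong, so Equation~\ref{eq:sep} gives
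\[
\E\,\Delta(\Pd_g,\hat\Pd)\ge\tfrac12\,\E\,\Delta(\Pd_g,\Pd_{\hat g})\ge9\varepsilon/8 .
\]
The sample complexity therefore exceeds $2^M/(8\eta^2)\ge n2^M/(2592M\varepsilon^2)$.
\end{proof}

\subsection{Necessity and Sufficiency}

\begin{theorem}[The Sample Complexity of Quantum Causal Structures]\label{thm:main}
For all sufficiently large $n$ and all $2^{-n}\le\varepsilon\le1/18$,
\[
N(\mathcal Q_n^{\rm pair},\varepsilon)=\frac n{\varepsilon^2}\Big(\frac n\varepsilon\Big)^{\Theta(1/\log\log(n/\varepsilon))},\qquad N(\mathcal Q_n^{\rm thin},\varepsilon)\le\Big(\frac n\varepsilon\Big)^{O(1)} .
\]
The upper bounds hold for all $n\ge2$ and $0<\varepsilon\le1/2$.
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorems~\ref{thm:pair} and~\ref{thm:thin} with accuracy $\varepsilon/12$, followed by Lemma~\ref{lem:learn}. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

\begin{corollary}[A Universal Compatibility Test]\label{cor:test}
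From $(n/\varepsilon^2)\,2^{O(t/\log t)}$ samples of any $\Pd\in\mathcal Q_n^{\rm pair}$, one obtains a test with the following guarantee. With probability at least $4/5$, simultaneously for all nonempty sets $\mathcal M$ of distributions, it accepts $\mathcal M$ if $\Pd\in\mathcal M$ and rejects $\mathcal M$ if $\Delta(\Pd,\mathcal M)\ge\varepsilon$.
\end{corollary}

\begin{proof}
Learn with expected error $\varepsilon/10$. By Markov's inequality, $\Delta(\Pd,\hat\Pd)<\varepsilon/2$ with probability at least $4/5$. Accept $\mathcal M$ exactly when $\Delta(\hat\Pd,\mathcal M)<\varepsilon/2$.
\end{proof}

For instance, let $\mathcal M$ be the set of distributions classically compatible with a structure of degree at most $D$. Then $\mathcal M\subseteq\mathcal Q_n^{\rm pair}$, so the probability of a false rejection is controlled without assuming quantum theory. Any distribution in $\mathcal Q_n^{\rm pair}$ at constant distance from $\mathcal M$ is thus certified to lie outside it in $n^{1+o(1)}$ independent rounds, without knowledge of an inequality that it violates.

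\subsection{The Comb Structure}

Classical, quantum and more general theories all respect the conditional independences given by $d$-separation~\cite{HLP}. These alone do not make a distribution learnable. Let $n=2M$. The \term{comb} has binary visible variables $y_1,\dots,y_M$ and $z_1,\dots,z_M$. It has one latent parent for each pair $\{y_i,y_{i+1}\}$ and each pair $\{y_i,z_i\}$, and no other edges. It is pairwise and thin, with degree at most $3$.

\begin{proposition}\label{prop:comb}
Let $\mathcal I_n$ be the set of distributions satisfying all $d$-separation constraints among the visible variables of the comb. Then $N(\mathcal I_n,\varepsilon)>2^{n/2-1}$ for $\varepsilon<1/2$.
\end{proposition}

\begin{proof}
For $g:\{0,1\}^M\to\{\pm1\}$, let $z$ be uniform, and let $y\in\{\pm1\}^M$ be uniform subject to $\prod_iy_i=g(z)$. These are the parity boxes considered in~\cite{BP}.

Join two visible variables when they share a latent parent. Disjoint sets $A$ and $B$ are $d$-separated by $C$ only if no connected component of $A\cup B\cup C$ meets both $A$ and $B$. A set containing every $y_i$ is connected, and so carries no constraint. On a set omitting some $y_i$, the marginal is uniform and satisfies every independence. Hence all these distributions lie in $\mathcal I_n$.

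Draw $g$ uniformly. After at most $2^{M-1}$ samples, at least half of the strings $z$ are unseen, and $g(z)$ is still uniform at each of them. Its two values place mass $2^{-M}$ on disjoint sets. Each unseen string therefore contributes at least $2^{-M}$ to the expected error, for a total of at least $1/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper asked how much data is needed to know the correlations of a large quantum causal structure. Section~\ref{sec:signed} replaced bipartite entanglement by possible worlds with signed responses. Section~\ref{sec:description} showed that subpolynomially many values per source suffice, even though the Hilbert spaces admit no comparable reduction. Section~\ref{sec:stat} deduced that the sample complexity is almost linear and gave a matching lower bound. Since that lower bound is classical, the rate has the same form with or without bipartite entanglement, whereas the independence constraints alone permit an exponential rate.

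Two questions remain. For thin structures, we do not know whether the polynomial bound can be made almost linear. For multipartite quantum sources with arbitrary overlaps, and for quantum latent variables with parents, we do not know whether a polynomial bound holds.

\appendix

\section{Proof of Theorem~\ref{thm:thin}}\label{app:thin}

As before, it suffices to treat a distribution with a quantum model. Regard every latent variable as quantum, by replacing a classical one with the state $\sum_\lambda\sqrt{\Pd(\lambda)}\,|\lambda\cdots\lambda\rangle$. We replace each measurement operator by a short sum of product operators, in the spirit of weak regularity~\cite{FK}. Operators of bounded Schmidt rank also appear in~\cite{LGG}. The point here is that the rank needed for a given accuracy does not depend on the model.

\subsection{Truncating a Measurement}

View $E=E_v^x$ as an element of $\bigotimes_{\ell\in\lpa(v)}\mathsf H(\sigma_{\ell v})$. It has norm at most one by Equation~\ref{eq:holder}. Its \term{singular values across $\ell$} are those of the matrix obtained by grouping all the other factors together.

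\begin{lemma}\label{lem:trunc}
For $0<\tau\le1$, there is a Hermitian operator $\tilde E=E+R$ such that:
\begin{enumerate}
\item[(a)] $\tilde E$ is a real combination of products $\bigotimes_\ell A_\ell$, where each $A_\ell$ comes from a list of at most $\tau^{-2}$ Hermitian operators on its leg;
\item[(b)] $\|R\|_\op\le2\tau^{-3D}$;
\item[(c)] $R=\sum_{\ell\in\lpa(v)}R_\ell$, where the singular values of $R_\ell$ across $\ell$ are at most $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=\sum_as_aA_a\otimes B_a$ be the singular value decomposition across $\ell$. Let $\Pi_\ell$ project onto the span of those $A_a$ with $s_a\ge\tau$, of which there are at most $\tau^{-2}$. If $\sigma$ is the state of the other legs of $v$, then $s_aA_a$ is the partial trace over those legs of $E(\mathbf 1\otimes\sigma^{1/2}B_a\sigma^{1/2})$. Equation~\ref{eq:holder} therefore gives $\|A_a\|_\op\le1/\tau$ for the retained operators.

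Set $\tilde E=(\bigotimes_\ell\Pi_\ell)E$. It is a sum of at most $\tau^{-2D}$ products of retained operators, with coefficients in $[-1,1]$. This proves (a) and (b). For (c), number the latent parents and write $R=-\sum_j\Pi_1\cdots\Pi_{j-1}(1-\Pi_j)E$. The singular values of $(1-\Pi_j)E$ across the $j$th parent are at most $\tau$, and projections on the other factors do not increase them.
\end{proof}

The remainder $R$ need not be small in norm. Its effect is nevertheless small when the two sides of the cut lead to different parties.

\begin{lemma}\label{lem:triangle}
Let $\psi_1$ and $\psi_2$ be pure states on systems $A_1B_1$ and $A_2B_2$, with marginals $\sigma_1,\sigma_2$ of full rank on $A_1,A_2$. Let $\varrho$, $R$, $X_1$ and $X_2$ be Hermitian operators on $C_1C_2$, $A_1A_2$, $B_1C_1$ and $B_2C_2$ respectively. Then
\[
\big|\tr\big[(|\psi_1\rangle\langle\psi_1|\otimes|\psi_2\rangle\langle\psi_2|\otimes\varrho)(R\otimes X_1\otimes X_2)\big]\big|\le s_1(R)\,\|X_1\|_\op\|X_2\|_\op\|\varrho\|_{\tr},
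\]
where $s_1(R)$ is the largest singular value of $R\in\mathsf H(\sigma_1)\otimes\mathsf H(\sigma_2)$.
\end{lemma}

\begin{proof}
By the spectral theorem, assume that $\varrho$ is a pure state. Compress $X_1$ and $X_2$ to the supports of the marginals. Apply Equation~\ref{eq:inner} to each of the three states. The expression becomes the trace of a product of three real matrices, namely the coordinate matrices of $R$, $X_2$ and $X_1$, suitably transposed. It is at most the operator norm of the first times the Hilbert--Schmidt norms of the other two, which Equation~\ref{eq:holder} bounds.
\end{proof}

\subsection{Truncating All Measurements}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
In this proof, two \emph{visible} vertices are adjacent if they share a latent parent. A ball of radius $j$ has at most $D^{2j}$ vertices. Choose colours $c(v)\in\{1,\dots,\chi\}$, now with $\chi=D^4$, which differ on distinct vertices within distance $2$. Put $b=D^{4\chi}$ and $\gamma=d^{(D+1)D^2}$, and define the decreasing thresholds
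\[
\tau_0=1,\qquad\tau_c=\frac{\varepsilon}{2nD}\big(4\gamma\,\tau_{c-1}^{-3D}\big)^{-b}\quad(1\le c\le\chi).
\]
Since $\chi$ is constant, $1/\tau_\chi\le(n/\varepsilon)^{O(1)}$. Apply Lemma~\ref{lem:trunc} to each $E_v^x$ with threshold $\tau_{c(v)}$, and let $F(x)=\langle\psi|\bigotimes_v\tilde E_v^x|\psi\rangle$.

First, $F$ is generated by a signed model of the required order. On each leg, merge the lists for the different $x$ into one list, of length at most $d^{D+1}\tau_\chi^{-2}$, using the zero operator if it would be empty. Let $\lambda_\ell$ choose uniformly one listed operator $A_{\ell v}$ for each leg of $\ell$. Let the response of $v$ be the corresponding coefficient in $\tilde E_v^x$. Finally, multiply the response of one child of $\ell$ by the real number $\langle\psi_\ell|\bigotimes_vA_{\ell v}|\psi_\ell\rangle$ and by the number of values of $\lambda_\ell$.

It remains to bound the error. Write $F=\sum_{S\subseteq\V}F_S$, where $F_S$ uses $R_v^x=\tilde E_v^x-E_v^x$ for $v\in S$ and $E_v^x$ elsewhere. Then $F_\emptyset=\Pd$. Let $S^*$ consist of the members of $S$ having no member of $S$ of higher colour within distance $2$. Distinct members of $S^*$ are at distance at least $3$. We claim that
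\begin{equation}\label{eq:thin}
\|F_S\|_1\le\gamma^{|S|}\prod_{v\in S^*}D\tau_{c(v)}\prod_{v\in S\setminus S^*}2\tau_{c(v)}^{-3D}.
\end{equation}

Let $U$ be the set of vertices within distance $1$ of $S$, and fix one of the at most $\gamma^{|S|}$ values of $x_{U\cup\vpa(U)}$. Sum $|F_S(x)|$ over the other coordinates, absorbing the signs into the operators. By Equation~\ref{eq:povm}, this replaces the operators outside $U$ by a single Hermitian contraction. Next, for each $v\in S^*$, choose one of the at most $D$ terms in Lemma~\ref{lem:trunc}(c), belonging to a parent $\ell_v$.

Divide the sources into three groups: the $\ell_v$, the other latent parents of $S^*$, and the rest. For $i=1,2$, let $N_i$ be the set of children of group $i$ outside $S^*$. The sets $N_1$ and $N_2$ are disjoint. Indeed, a common member would either share two sources with one vertex of $S^*$, contradicting thinness, or be adjacent to two vertices of $S^*$, contradicting their distance.

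We can now apply Lemma~\ref{lem:triangle}. Let $\psi_i$ be the state of group $i$. For $i=1,2$, let $A_i$ and $B_i$ be its legs at $S^*$ and at $N_i$, let $C_i$ be the remaining legs of $N_i$, and let $X_i$ be the product of the operators at $N_i$. Let $R$ be the product of the chosen terms, so that $s_1(R)\le\prod_{v\in S^*}\tau_{c(v)}$. The product $X_3$ of all other operators acts only on legs of the third group outside $C_1C_2$. Tracing those legs out of $|\psi_3\rangle\langle\psi_3|X_3$ leaves a Hermitian operator $\varrho$ on $C_1C_2$ with $\|\varrho\|_{\tr}\le\|X_3\|_\op$. By Lemma~\ref{lem:trunc}(b),
\[
\|X_1\|_\op\|X_2\|_\op\|X_3\|_\op\le\prod_{v\in S\setminus S^*}2\tau_{c(v)}^{-3D},
\]
and Equation~\ref{eq:thin} follows.

By repeatedly stepping to a higher colour, assign each member of $S\setminus S^*$ to a member of $S^*$ of strictly higher colour within distance $2\chi$. Each $v\in S^*$ receives fewer than $b$ vertices. Hence
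\[
\|F_S\|_1\le\prod_{v\in S^*}D\tau_{c(v)}\big(2\gamma\,\tau_{c(v)-1}^{-3D}\big)^b=\Big(2^{-b}\frac{\varepsilon}{2n}\Big)^{|S^*|}.
\]
Since $S$ lies within distance $2\chi$ of $S^*$, at most $2^{b|S^*|}$ sets $S$ have a given $S^*$. Moreover, $S^*$ is nonempty whenever $S$ is. Therefore
\[
\Delta(\Pd,F)\le\Big(1+\frac{\varepsilon}{2n}\Big)^n-1\le\varepsilon .\qedhere
\]
\end{proof}

\end{document}
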